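# A Characterization of the Risk Curves Generated by Sufficient Cause Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many causes must take part in one sufficient cause for a given risk curve to be possible. For a continuous link $G$, we show that the models $G(\beta_1x_1+\dots+\beta_sx_s)$ can be reproduced without a $(k+1)$-way sufficient cause interaction, for all $s$ and all nonnegative coefficients, if and only if $1-G$ is a mixture of Weibull survival functions of shape $k$. No assumption of monotonic effects is needed. The result rests on a representation theorem. Under monotonic effects, when the causes are assigned independently with a common probability, any system of sufficient causes with at most $k$ causes each has exactly the risk curve of a random number of disjoint ones. We also derive new linear conditions for higher-order interactions under monotonic effects, determine or bound the orders of standard links, and give an exact law for multistage models with independent exponential waiting times and overlapping pathways.

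## 1. Introduction

The product terms that a regression model needs depend on its link, and so do not by themselves tell us how many causes act together. The sufficient-component cause framework of Rothman (1976) gives this question a meaning that is free of scale. VanderWeele and Robins (2006) formalized the framework with potential outcomes and derived contrasts of risks which, when positive, show that a specified set of binary causes must share a sufficient cause. VanderWeele and Richardson (2012) gave the general form of these conditions, Ramsahai (2013) considered collections of response patterns, and Berzuini and Dawid (2013) treated continuous exposures. Behind this work lies a converse question: what can risks look like when no more than $k$ causes ever interact? It is difficult because sufficient causes may overlap in any pattern and may differ arbitrarily between individuals. In this paper we answer it, for every $k$, for curves that relate risk to a single dose or additive score. The answer is that the probability of escaping the outcome must be a completely monotone function of the $k$th power of the dose or score.

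Section 2 defines the order of interaction. Section 3 assumes monotonic effects and gives the representation theorem, together with a family of linear conditions for a finite table of risks. These can establish interactions of arbitrarily high order in tables for which the contrasts of VanderWeele and Robins detect no interaction at all. Section 4 shows that without monotonic effects the representation still holds, up to an error that vanishes at low doses. Section 5 contains the main result, a necessary and sufficient condition on link functions, and applies the theory to standard models. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Sufficient Causes and the Order of Interaction

Let $X_1,\dots,X_s$ be binary causes of a binary outcome $D$, none of which affects another. We identify a configuration $x\in\{0,1\}^s$ with the set of causes present in it, and write $|x|$ for their number. Let $D_x(\omega)$ be the potential outcome of individual $\omega$. A population is a probability distribution on the response patterns $x\mapsto D_x(\omega)$, and patterns of probability zero are ignored. Its *risk table* is $p(x)=pr(D_x=1)$. If covariates $C$ control for confounding, and consistency and positivity hold, then $p(x)=E\{E(D\mid X=x,C)\}$. All our results also apply within strata of $C$.

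A *sufficient cause representation* expresses $D_x(\omega)$ as a disjunction of terms. Each term is the product of a binary background variable $A(\omega)$ and some of the causes or their complements. Certain causes, or complements, exhibit a *sufficient cause interaction* if every representation has a term containing all of them (VanderWeele and Robins, 2006).

**Definition 1 (Order).** A population has order at most $k$ if no $k+1$ of the causes exhibit a sufficient cause interaction, whether or not some of them are replaced by their complements.

Throughout, $k$ is a positive integer. By Theorem 3.2 of VanderWeele and Richardson (2012), an interaction is present exactly when, for some individual and some setting of the remaining causes, the outcome occurs with all the interacting components present and fails whenever exactly one of them is removed. A population thus has order at most $k$ if and only if, for all $\omega$ and $x$,

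$$D_x(\omega)=1\ \Longrightarrow\ \#\{i: D_{x^{(i)}}(\omega)=0\}\le k,\tag{1}$$

where $x^{(i)}$ is $x$ with its $i$th coordinate reversed. If the order exceeds $k$, then every representation has a term with more than $k$ causes. In particular this is so of whichever representation describes the true mechanisms.

We say that the effects are *monotonic* if $D_x(\omega)\le D_{x'}(\omega)$ for all $\omega$ whenever $x\subseteq x'$. In this case each cause counted in (1) belongs to every subset of $x$ that produces the outcome. Condition (1) then says that every minimal set $x$ with $D_x(\omega)=1$ has at most $k$ members.

**Definition 2 (Dose Curve).** The dose curve of a population is

$$Q(t)=\sum_x t^{|x|}(1-t)^{s-|x|}\{1-p(x)\},\qquad 0\le t\le 1 .$$

This is the probability of escaping the outcome when each cause is assigned independently with probability $t$. It is a function of the risk table, so the causes need not be independent in the observed data.

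**Definition 3 (Weibull Mixture).** A function $S$ on $[0,\infty)$ is a Weibull mixture of shape $k$ if

$$S(y)=\int_{[0,\infty)} e^{-zy^k}\,\nu(dz)$$

for some measure $\nu$ of total mass at most one.

The variable $z$ acts as a frailty, and any missing mass is baseline risk. Recall that a smooth function $f$ is *completely monotone* if $(-1)^rf^{(r)}\ge0$ for all $r\geq 0$. By Bernstein's theorem, a function $S$ with values in $[0,1]$ that is continuous at zero is a Weibull mixture of shape $k$ if and only if $u\mapsto S(u^{1/k})$ is completely monotone on $(0,\infty)$.

## 3. The Order of Interaction and Monotonic Effects

An individual with $r$ disjoint sufficient causes, each consisting of $k$ causes, escapes the outcome with probability $(1-t^k)^r$. This response pattern is the "tribes" function of Ben-Or and Linial (1985). Our first result is that the dose curve cannot distinguish any other structure of order at most $k$ from a mixture of these.

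**Theorem 1.** If a population has monotonic effects and order at most $k$, then there are constants $a_r\ge0$ with $\sum_r a_r\le1$ such that

$$Q(t)=\sum_{r=0}^\infty a_r(1-t^k)^r,\qquad 0\le t\le1.\tag{2}$$

Conversely, every function of this form with finitely many nonzero $a_r$ is the dose curve of such a population for some $s$, and every function of this form is a uniform limit of such curves.

**Example 1.** Let $D=X_1X_2\vee X_1X_3$ for every individual. Then

$$Q(t)=1-2t^2+t^3=\tfrac12(1-t^2)+\tfrac38(1-t^2)^2+\tfrac1{16}(1-t^2)^3+\cdots .$$

Two overlapping mechanisms give the same curve as a population in which half have one mechanism, three eighths have two disjoint mechanisms, and so on.

Under monotonic effects, then, a $(k+1)$-way interaction is present if any derivative of $Q(u^{1/k})$ has the wrong sign anywhere in $(0,1)$. The case $k=1$ is elementary and belongs to the classical theory of coverage probabilities (Choquet, 1954). For larger $k$, the closest results we know concern the first derivative. Friedgut, Kahn and Shikhelman (2013, Theorem 2.1), with a proof due to Riordan, show that $\{1-Q(t)\}/t^k$ is nonincreasing. This follows from the convexity of $Q(u^{1/k})$ alone. Scheder and Tan (2013) give sharp bounds on average sensitivity in terms of density, which for monotonic effects relate $Q'(1/2)$ to $Q(1/2)$ and $k$. Theorem 1 describes the whole curve.

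**Remark 1.** The representation (2) remains valid if cause $i$ is assigned with probability $\alpha_i+\gamma_it$, where $\alpha_i,\gamma_i\ge0$ and $\alpha_i+\gamma_i\le1$. To see this, fix cause $i$ as present with probability $\alpha_i$, fix it as absent with probability $1-\alpha_i-\gamma_i$, and otherwise leave it free. Fixing causes preserves monotonicity and (1). The theorem therefore constrains the risks along every increasing line segment in $[0,1]^s$.

We next give a finite version. Let $q_j$ be the average of $1-p(x)$ over the configurations with $|x|=j$. In reliability theory the differences of this sequence form the signature of a system (Samaniego, 1985).

**Definition 4 (Order Contrasts).** For integers $r\geq 0$ and $rk\le n\le s$, define $w(n,r)$ and the order contrasts $c(n,r)$ recursively by $w(n,0)=q_n$ and

$$c(n,r)=w(n,r)-\frac{n+1-rk}{n+1}\,w(n+1,r)\quad(n<s),\qquad c(s,r)=w(s,r),$$

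$$w(n+1,r+1)=\frac{n+1}{(r+1)k}\,c(n,r)\qquad\text{when }(r+1)k\le n+1\le s.$$

The pair $(n,r)$ is *terminal* if $n=s$ or $n\le rk+k-2$.

Each contrast is a known linear combination of $q_0,\dots,q_s$. To interpret them, mark $r$ disjoint blocks of size $k$ in a set of size $n$. Let $\tau_{n,r}(j)$ be the probability that a uniformly chosen subset of size $j$ contains no block, and put $\tau_{n,r}(j)=0$ for $j>n$.

**Theorem 2.** For any risk table,

$$q_j=\sum_{(n,r)\text{ terminal}}c(n,r)\,\tau_{n,r}(j),\qquad 0\le j\le s.\tag{3}$$

If the effects are monotonic and any order contrast is negative, then some $k+1$ of the causes exhibit a sufficient cause interaction.

Write $p_j=1-q_j$. When $s=k+1$,

$$-k\,c(k,1)=p_{k+1}-(k+1)p_k+kp_{k-1}.$$

This is the subordinate set contrast in Theorem 6 of VanderWeele and Robins (2006), averaged over relabelings of the causes. The contrasts with larger $r$ carry information of a different kind.

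**Example 2.** Let $s\ge3$ and $p(x)=b\min(|x|,s-1)$, where $0<b\le1/(s-1)$. Each cause adds $b$ to the risk, except that the last adds nothing. Put $\Delta_j=p_j-p_{j-1}$. Every subordinate set contrast for $m\ge2$ causes, with $j$ other causes present, equals $\Delta_{j+m}-(m-1)\Delta_{j+m-1}\le0$. These contrasts therefore do not detect even a two-way interaction. The curve $1-Q$ is concave, so the bound of Friedgut, Kahn and Shikhelman holds with $k=1$. Yet for $3k\le s$, Definition 4 gives

$$w(s-1,2)=\frac{(s-1)(k-1)b}{2k^2},\qquad w(s,2)=\frac{s(s-1)b}{2k^2},$$

and hence

$$c(s-1,2)=\frac{(s-1)(3k-1-s)b}{2k^2}<0 .$$

Under monotonic effects, some set of more than $s/3$ causes must interact.

The order contrasts also have an approximate converse, which holds uniformly in $s$ and $k$.

**Theorem 3.** If all the order contrasts of a risk table are nonnegative, then there is a population on the same $s$ causes, with monotonic effects and order at most $k$, whose averages $q^*_j$ satisfy

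$$|q_j^*-q_j|\le 10\,\frac kj\,\log^2\frac jk\qquad\text{for all }4k\le j\le s.$$

The error tends to zero as $j/k$ grows, even if $k$ grows as well. We have not tried to optimize the constant.

**Remark 2.** An exact converse is false. For $s=5$ and $k=2$, the sequence $q=(1,1,2/3,0,0,0)$ has nonnegative contrasts. But if every triple of five causes contains a sufficient pair, then at least four of the ten pairs are sufficient, and so $q_2\le3/5$. In general, the problem of maximizing $q_k$ subject to $q_{k-1}=1$ and $q_l=0$ is Turán's problem for $k$-uniform hypergraphs.

## 4. The Order of Interaction without Monotonic Effects

Monotonic effects cannot be verified from a risk table, and the known contrasts for interaction become much harder to satisfy without them. For the dose curve at low doses, however, the assumption makes little difference. The reason is that (1) also limits the number of causes whose addition can undo an outcome.

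**Theorem 4.** If a population has order at most $k$, then there is a function $Q^+$ of the form (2) such that, for $0\le t\le1$,

$$(1-t)^k\{1-Q^+(t)\}\le 1-Q(t)\le 1-Q^+(t).\tag{4}$$

Moreover, there is a Weibull mixture $W$ of shape $k$ such that $|Q(t)-W(t)|\le kt$ for $0\le t\le 1$.

Neither bound depends on $s$. With many causes the risk may rise from near zero to near one while $kt$ is still negligible, so the theorem is not confined to rare outcomes.

## 5. The Order of Interaction and Link Functions in Statistical Models

Consider a model with main effects only,

$$p(x)=G(\beta_1x_1+\dots+\beta_sx_s),\qquad \beta_1,\dots,\beta_s\ge0.\tag{5}$$

We call $G$ the link and absorb any intercept into it. The score $\sum\beta_ix_i$ might be a polygenic score, or a continuous exposure made up of many small increments. Our main result identifies the scales on which the absence of product terms is always compatible with interactions of order at most $k$.

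**Theorem 5.** For a continuous function $G:[0,\infty)\to[0,1]$, the following are equivalent.

(i) For all $s$ and all $\beta_1,\dots,\beta_s\ge0$, the table (5) is the risk table of a population of order at most $k$.

(ii) For all $s$ and all $\beta_1,\dots,\beta_s\ge0$, the table (5) is the risk table of a population with monotonic effects and order at most $k$.

(iii) The function $1-G$ is a Weibull mixture of shape $k$.

If (iii) fails, then for all sufficiently large $m$, every population with $s=m^2$ causes and risk table $G(|x|/m)$ has a $(k+1)$-way sufficient cause interaction.

In requiring a model to be valid in every dimension, the statement follows the pattern of the theorems of Schoenberg (1938) on radial covariance functions and Kimberling (1974) on Archimedean distributions.

**Definition 5 (Order of a Link).** The order of $G$ is the least $k\ge1$ for which the conditions of Theorem 5 hold. It is infinite if there is no such $k$.

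**Theorem 6.** Let $h>0$, and let $\Phi$ be the standard normal distribution function.

(a) The Weibull link $1-\exp(-y^h)$, the Hill link $y^h/(1+y^h)$ and the gamma distribution function of shape $h$ each have order $\lceil h\rceil$.

(b) The multistage link $1-\exp(-b_0-b_1y-\dots-b_dy^d)$, with $d\geq 1$, all $b_i\ge0$ and $b_d>0$, has order $d$.

(c) The probit link $\Phi(\alpha+y)$ has order 2 if $\alpha\ge0$. If $\alpha<0$, its order is $\lceil\alpha^2/4\rceil+1$ or $\lceil\alpha^2/4\rceil+2$.

(d) The logistic link $e^{\alpha+y}/(1+e^{\alpha+y})$ has order $\{1+o(1)\}|\alpha|$ as $\alpha\to-\infty$.

(e) The links $\Phi(\alpha+h\log y)$ and $\min(y,1)$ have infinite order.

The Hill coefficient is often read informally as a number of cooperating components, and part (a) gives a sense in which this reading is exact. Part (c) concerns the additive liability threshold model of genetics. If the risk with no risk alleles is one in a thousand, sufficient causes involving at most five risk alleles can reproduce the model however many alleles there are, while for suitable coefficients three do not suffice.

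The same class of curves governs the age of onset. In the model of Armitage and Doll (1954), disease occurs when $k$ stages have been completed, and a Weibull curve of shape $k$ arises as an approximation at early ages. Exact formulas are available for particular pathways and for independent routes (Webster, 2019). We allow pathways to share stages in any manner.

**Definition 6 (Multistage Model).** In a multistage model with at most $k$ stages, each individual has finitely many independent exponential waiting times $T=(T_1,\dots,T_s)$ and finitely many pathways. Pathway $e$ is completed at time $\varphi_e(T)$. Here $\varphi_e:[0,\infty)^s\to[0,\infty)$ is continuous, nondecreasing, homogeneous of degree one, and depends on at most $k$ coordinates. Onset occurs at $Y=\min_e\varphi_e(T)$, with $Y=\infty$ if there is no pathway. The number $s$, the rates and the pathways may all vary between individuals.

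A sum of waiting times describes stages that must occur in sequence, and a maximum describes stages that may occur in any order. Combinations of the two are included.

**Theorem 7.** In a multistage model with at most $k$ stages, the survival function $pr(Y>y)$ is a Weibull mixture of shape $k$. Conversely, every Weibull mixture of shape $k$ is a pointwise limit of such survival functions.

Thus the Weibull frailty model, with an unrestricted frailty distribution, holds exactly at all ages. If it is false, then every model satisfying Definition 6 with at most $k$ stages is false.

## 6. Concluding Remarks

For dose curves under monotonic effects, for link functions without that assumption, and for multistage onset times, a bound on the order of interaction amounts to a single shape constraint. Overlap between mechanisms produces no curve that heterogeneity between individuals could not also produce.

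The results have three limitations. First, they give lower bounds on the order. A curve that satisfies the conditions may still have come from mechanisms of higher order, and a violation does not say which causes interact. Second, Theorem 5 characterizes links, and a particular table of the form (5) may need a lower order than its link. We have not characterized the full tables of order at most $k$ for fixed $s$, and Remark 2 indicates the difficulty of doing so.

Third, the reduction to disjoint mechanisms requires a single dose. In Example 1, assign $X_1$ with probability $t_1$ and the other causes with probability $t_2$. The risk is then $t_1(2t_2-t_2^2)$. A mixture of disjoint monotonic mechanisms of size at most two, with risk vanishing on both axes, would instead have a risk depending only on $t_1t_2$. We leave open the characterization of response surfaces in several doses, as well as the sampling theory of the conditions given here.

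## Appendix

We write $\mu_t$ for the law of a random subset that contains each element of the relevant ground set independently with probability $t$, and $(j)_m=j(j-1)\cdots(j-m+1)$. We use the following standard facts (Schilling, Song and Vondraček, 2012, Chapters 1, 3 and 5). Products, finite-valued mixtures and finite pointwise limits of completely monotone functions on $(0,\infty)$ are completely monotone. If $\psi'$ is completely monotone then so is $e^{-\psi}$, and if also $\psi>0$ then so is $1/\psi$.

Let $\mathcal K(V)$ consist of the families of the form

$$K=\{x\subseteq V:\ x\text{ contains no member of }\mathcal E\},$$

where $\mathcal E$ is a collection of subsets of $V$ of size at most $k$. The empty set may belong to $\mathcal E$. Under monotonic effects and order at most $k$, the family $\{x:D_x(\omega)=0\}$ is of this form for each $\omega$. For $v\in V$ put

$$B_v=\{x\subseteq V\setminus\{v\}:\ x\in K,\ x\cup\{v\}\notin K\}.$$

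The following lemma classifies configurations by the first term they satisfy, a device familiar from Karp and Luby (1983). Its point is that the pieces are again families of the same kind, so that it can be applied repeatedly.

**Lemma 1.** Let $K\in\mathcal K(V)$ and $v\in V$.

(a) The family $B_v$ is a disjoint union of families $\{A\cup y:y\in K_{v,A}\}$, where $A\subseteq V\setminus\{v\}$, $|A|\le k-1$ and $K_{v,A}\in\mathcal K(V\setminus(A\cup\{v\}))$.

(b) The family $\{x\in B_v:|x|\ge k-1\}$ has such a decomposition with $|A|=k-1$ throughout.

*Proof.* List as $A_1,A_2,\dots$ the sets $A\subseteq V\setminus\{v\}$ with $|A|\le k-1$ and $A\cup\{v\}\notin K$. If $x\in B_v$, then $x\cup\{v\}$ contains some $e\in\mathcal E$, and $v\in e$ because $x\in K$. So $x$ contains the listed set $e\setminus\{v\}$. Conversely, any $x\in K$ that omits $v$ and contains a listed set lies in $B_v$.

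Assign each $x\in B_v$ to the first listed set that it contains. For $y\subseteq V\setminus(A_l\cup\{v\})$, the set $A_l\cup y$ lies in $B_v$ and is assigned to $A_l$ exactly when $y$ contains none of the sets

$$e\setminus A_l\quad(e\in\mathcal E,\ v\notin e),\qquad A_i\setminus A_l\quad(i<l).$$

All of these have size at most $k$, which proves (a).

For (b), list only the sets of size $k-1$. When $|x|\ge k-1$, the set $e\setminus\{v\}$ can be enlarged within $x$ to one of these. The rest of the argument is unchanged. ∎

**Proof of Theorem 1.** Put $z=1-t^k$. We show by induction on $|V|$ that, for $K\in\mathcal K(V)$, the function $\mu_t(K)$ is a power series in $z$ with nonnegative coefficients, convergent for $0\le z<1$. If $V$ is empty, it is the constant 0 or 1. Otherwise, differentiating one coordinate at a time (the Margulis–Russo formula) and applying Lemma 1(a),

$$-\frac{d}{dt}\mu_t(K)=\sum_v\mu_t(B_v)=\sum_{v,A}t^{|A|}\mu_t(K_{v,A}).$$

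Since $dz/dt=-kt^{k-1}$,

$$\frac{d}{dz}\mu_t(K)=\frac1k\sum_{v,A}(1-z)^{-(k-1-|A|)/k}\,\mu_t(K_{v,A}).$$

In each term the first factor has nonnegative coefficients because $|A|\le k-1$, and the second has nonnegative coefficients by induction. Integrating from $z=0$, where the value is $\mu_1(K)\ge0$, completes the induction.

By continuity and monotone convergence the expansion also holds at $z=1$, so its coefficients sum to $\mu_0(K)\le1$. Averaging over the finitely many response patterns gives (2).

For the converse, give a proportion $a_r$ of the population exactly $r$ disjoint sufficient causes of size $k$, and let $D\equiv1$ for the remaining proportion $1-\sum a_r$. Truncating an infinite series at $r=R$ changes it by at most $\sum_{r>R}a_r$. ∎

**Proof of Theorem 2.** We first prove (3). Let $c^*(n,r)$ equal $c(n,r)$ for terminal pairs and zero otherwise, and put $w(n,r)=0$ when $n<rk$. For $ak\le j<s$, Definition 4 gives

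$$w(j,a)=c^*(j,a)+\frac{j+1-ak}{j+1}\,w(j+1,a)+\frac{(a+1)k}{j+1}\,w(j+1,a+1).\tag{6}$$

In the setting that defines $\tau_{n,r}$, let $h_{n,r}(j,a)$ be the probability that a random subset of size $j$ contains exactly $a$ blocks. Such a subset can be obtained by deleting a random element from a random subset of size $j+1$. Hence, for $j<n$, the function $h_{n,r}$ satisfies (6) without the term $c^*$. Also $h_{n,r}(n,a)=1(a=r)$. Downward induction from $j=s$ now gives

$$w(j,a)=\sum_{n\ge j}\sum_r c^*(n,r)\,h_{n,r}(j,a),$$

and the case $a=0$ is (3).

For the second assertion, suppose that the effects are monotonic and the order is at most $k$. We show that all contrasts are nonnegative. For $K\in\mathcal K(V)$, let $q^K(j)$ be the proportion of the subsets of size $j$ that lie in $K$. Let $\mathcal C_m$ be the cone of nonnegative combinations of the sequences $q^K$ with $|V|=m$. Since each $K$ is closed under taking subsets, every member of $\mathcal C_m$ is nonnegative and nonincreasing. For $m\ge k$ define

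$$(Lg)(i)=\frac{g(i+k-1)-g(i+k)}{(i+k-1)_{k-1}},\qquad 0\le i\le m-k.$$

We claim that $L$ maps $\mathcal C_m$ into $\mathcal C_{m-k}$. Put $j=i+k-1$. Choose a random subset of size $j$ and add a random further element. Using Lemma 1(b),

$$q^K(j)-q^K(j+1)=\frac{\sum_v\#\{x\in B_v:|x|=j\}}{\binom mj(m-j)}=\frac{\binom{m-k}{i}}{\binom mj(m-j)}\sum_{v,A}q^{K_{v,A}}(i).$$

The ratio before the last sum equals $(j)_{k-1}/(m)_k$. Therefore

$$Lq^K=\frac1{(m)_k}\sum_{v,A}q^{K_{v,A}}\in\mathcal C_{m-k},$$

as claimed.

Since $q\in\mathcal C_s$, each sequence $g_r=L^rq$ with $rk\le s$ is nonnegative and nonincreasing. Induction on $r$ in Definition 4 shows that, with $j=n-rk$,

$$w(n,r)=\frac{n!}{j!\,r!\,k^r}\,g_r(j),\qquad c(n,r)=\frac{n!}{j!\,r!\,k^r}\{g_r(j)-g_r(j+1)\}\quad(n<s).$$

All the contrasts are therefore nonnegative. ∎

**Proof of Theorem 3.** By (3) at $j=0$, the terminal contrasts sum to $q_0\le1$. Let $D\equiv1$ for a proportion $1-q_0$ of the population. To each terminal pair allot a proportion $c(n,r)$, with responses as follows.

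If $n=s$, use $r$ disjoint sufficient causes of size $k$. If $n<s$ and $r=0$, use $D_x=1(|x|>n)$, which has order at most $k$ because $n\le k-2$. These two cases reproduce $\tau_{n,r}$ exactly.

In the remaining case $k\ge2$, $r\ge1$ and $rk\le n<2rk$. Make each set of $k$ causes sufficient, independently, with probability $1-\exp\{-r/\binom nk\}$. A configuration of size $j$ then escapes the outcome with probability $e^{-\lambda}$, where

$$\lambda=r\rho,\qquad \rho=(j)_k/(n)_k .$$

Put $M=j/k\ge4$. By (3), it suffices to prove that $|\tau_{n,r}(j)-e^{-\lambda}|\le10M^{-1}\log^2M$.

If $j>n$, then $\tau_{n,r}(j)=0$ and $\lambda\ge rj/n\ge M/2$, so the difference is at most $e^{-M/2}\le1/M$.

Suppose that $j\le n$. Let $N$ count the blocks contained in a random subset of size $j$, so that $E(N)=\lambda$. We can condition on a given block being contained by adding its missing members and deleting equally many random elements outside it. This creates no other complete block, so the block indicators are negatively related. Taking the blocks one at a time, it follows that $\tau_{n,r}(j)\le(1-\rho)^r\le e^{-\lambda}$. If $\lambda\ge\log M$, the difference is thus at most $1/M$.

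Now let $\lambda<\log M$. For a sum of negatively related indicators, the total variation distance from the Poisson law with the same mean is at most $1-\mathrm{var}(N)/\lambda$ (Barbour, Holst and Janson, 1992, Corollary 2.C.2). With $\rho'=(j-k)_k/(n-k)_k$, this gives

$$|\tau_{n,r}(j)-e^{-\lambda}|\le r\rho-(r-1)\rho'=\rho'+\lambda(1-\rho'/\rho).$$

Here $\rho'\le\rho=\lambda/r\le2\lambda/M$. Put $\ell=k\log(n/j)$. Since $n\ge j\ge4k$,

$$1-\frac{\rho'}\rho=1-\prod_{i=0}^{k-1}\Big\{1-\frac{k(n-j)}{(j-i)(n-k-i)}\Big\}\le\frac{4k^2(n-j)}{jn}\le\frac{4\ell}M .$$

Also $\lambda\le(n/k)e^{-\ell}=Me^{\ell/k-\ell}\le Me^{-\ell/2}$, so $\ell\le2\log(M/\lambda)$. The difference is therefore at most $f(\lambda/M)$, where $f(v)=v\{2+8\log(1/v)\}$. This function increases on $(0,1/e]$, and $\lambda/M<M^{-1}\log M\le1/e$. Hence $f(\lambda/M)\le f(M^{-1}\log M)\le10M^{-1}\log^2M$. ∎

**Proof of Theorem 4.** Define $D^+_x(\omega)=\max_{y\subseteq x}D_y(\omega)$. These responses are monotonic. If $A$ is minimal with $D_A^+(\omega)=1$, then $D_A(\omega)=1$ and removing any member of $A$ gives outcome zero. So $|A|\le k$ by (1). By Theorem 1, the dose curve $Q^+$ of $D^+$ has the form (2). The upper bound in (4) follows from $D\le D^+$.

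For the lower bound we may take $0<t<1$. Fix $\omega$ and list the minimal sets. Partition $\{x:D_x^+(\omega)=1\}$ according to the first listed set contained in $x$. The part belonging to $A$ has the form $\{A\cup y:y\in K\}$, where $K$ is a family of subsets of $V=\{1,\dots,s\}\setminus A$ that is closed under taking subsets. Let $F=\{y\subseteq V:D_{A\cup y}(\omega)=1\}$. It suffices to prove

$$\mu_t(F\cap K)\ge(1-t)^k\mu_t(K),\tag{7}$$

since we may then multiply by $t^{|A|}$, sum over $A$ and average over $\omega$. We know that $\emptyset\in F$. By (1), for each $y\in F$ at most $k$ elements $v$ have $y\cup\{v\}\notin F$.

Let $U_v$, $v\in V$, be independent and uniform on $(0,1)$, and put $R_\theta=\{v:U_v\le\theta\}$. For $0\le\theta\le t$ let

$$m_\theta(y)=pr(R_\theta=y,\ R_t\in K)=\sum_{y'\in K,\ y'\supseteq y}\theta^{|y|}(t-\theta)^{|y'\setminus y|}(1-t)^{|V\setminus y'|}.$$

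For $0<\theta<t$ and $v\notin y$, put $J(y,v)=m_\theta(y\cup\{v\})/\theta$. Differentiation gives

$$\frac{d}{d\theta}m_\theta(y)=\sum_{v\in y}J(y\setminus\{v\},v)-\sum_{v\notin y}J(y,v).\tag{8}$$

Because $K$ is closed under taking subsets, $pr(R_t\in K\mid R_\theta=y)$ does not increase when $y$ is enlarged. Also $pr(R_\theta=y\cup\{v\})=pr(R_\theta=y)\,\theta/(1-\theta)$. Hence $J(y,v)\le m_\theta(y)/(1-\theta)$.

Let $f(\theta)=\sum_{y\in F}m_\theta(y)$, and sum (8) over $y\in F$. A negative term $-J(y,v)$ cancels against a positive one unless $y\cup\{v\}\notin F$. Therefore

$$f'(\theta)\ge-\frac{k}{1-\theta}\,f(\theta),$$

so that $f(\theta)/(1-\theta)^k$ is nondecreasing. Since $f(0)=\mu_t(K)$ and $f(t)=\mu_t(F\cap K)$, we obtain (7).

Finally, (4) gives $0\le Q(t)-Q^+(t)\le kt$. Let $W(t)=\sum_ra_re^{-rt^k}$, where the $a_r$ are the coefficients of $Q^+$. For $0\le u\le1$ and $r\ge1$,

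$$0\le e^{-ru}-(1-u)^r\le re^{-(r-1)u}u^2/2\le u/2 .$$

Thus $0\le W(t)-Q^+(t)\le kt$ as well, and so $|Q(t)-W(t)|\le kt$. ∎

**Lemma 2.** Let $Q_m$ be dose curves of populations of order at most $k$, indexed by an infinite set of positive integers. Suppose that $Q_m(y/m)\to S(y)$ for every $y>0$, and that $S$ is right-continuous at zero. Then $S$ is a Weibull mixture of shape $k$.

*Proof.* Theorem 4 gives Weibull mixtures $W_m$ of shape $k$ with $|Q_m(y/m)-W_m(y/m)|\le ky/m$ for $y\le m$. So $S(u^{1/k})$ is the pointwise limit on $(0,\infty)$ of the completely monotone functions $W_m(u^{1/k}/m)$. It is therefore completely monotone, and Bernstein's theorem applies. ∎

**Proof of Theorem 5.** Clearly (ii) implies (i).

Assume (iii), with mixing measure $\nu$. Let $D\equiv1$ for a proportion $1-\nu([0,\infty))$ of the population, and distribute $z$ over the remainder according to $\nu$. Given $z$, consider each sequence $(i_1,\dots,i_k)\in\{1,\dots,s\}^k$, with repetitions allowed. Independently, make $X_{i_1}\cdots X_{i_k}$ sufficient with probability $1-\exp(-z\beta_{i_1}\cdots\beta_{i_k})$. This population has monotonic effects and order at most $k$, and

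$$pr(D_x=0\mid z)=\prod_{i_1,\dots,i_k\in x}\exp(-z\beta_{i_1}\cdots\beta_{i_k})=\exp\Big\{-z\Big(\sum_i\beta_ix_i\Big)^k\Big\}.$$

Integrating over $z$ gives (ii).

Now suppose that, for infinitely many $m$, some population of order at most $k$ on $m^2$ causes has risk table $G(|x|/m)$. Its dose curve satisfies $Q_m(y/m)=1-E\{G(N/m)\}$, where $N$ is binomial with parameters $m^2$ and $y/m$. The variable $N/m$ has mean $y$ and variance at most $y/m$. Since $G$ is bounded and continuous, $Q_m(y/m)\to1-G(y)$. Lemma 2 gives (iii). This proves that (i) implies (iii), and also proves the final assertion. ∎

**Proof of Theorem 6.** *Lower bounds.* Suppose that $1-G$ is a nonconstant Weibull mixture of shape $k$. The integral in Definition 3 has two consequences. First, $1-G(y)\ge\varepsilon\exp(-Cy^k)$ for some $\varepsilon,C>0$. Second, $y^{1-k}G'(y)$ is positive and nonincreasing. Writing $H(y)=-yG''(y)/G'(y)$, we thus have $k-1+H(y)\ge0$.

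The first consequence gives $k\ge d$ in (b) and $k\ge2$ in (c), and it excludes $\min(y,1)$. The second, as $y\to0$, gives $k\ge h$ in (a) and excludes $\Phi(\alpha+h\log y)$. For the probit link $H(y)=\alpha y+y^2$. When $\alpha<0$, taking $y=-\alpha/2$ gives $k\ge1+\alpha^2/4$. For the logistic link put $a=-\alpha$. Then $H(y)=y\tanh\{(y-a)/2\}$, and taking $y=a-\sqrt a$ gives $k\ge\{1-o(1)\}a$.

*Upper bounds in (a) and (b).* For $0<\gamma\le1$ the function $u^\gamma$ has a completely monotone derivative. This settles the Weibull, Hill and multistage links. In general it suffices that

$$f(u)=u^{1/k-1}G'(u^{1/k})$$

be completely monotone. For the gamma link, $f$ is proportional to $u^{h/k-1}\exp(-u^{1/k})$, which is completely monotone when $k\ge h$.

For the two remaining links we verify the stronger condition that

$$-k\,\frac{d}{du}\log f(u)=\frac{k-1+H(u^{1/k})}{u}\tag{9}$$

is completely monotone.

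*Upper bound in (c).* If $\alpha\ge0$ and $k=2$, then (9) equals $u^{-1}+\alpha u^{-1/2}+1$, as required. For $k\ge3$, (9) is the Laplace transform of

$$k-1+\frac{\alpha z^{-1/k}}{\Gamma(1-1/k)}+\frac{z^{-2/k}}{\Gamma(1-2/k)} .$$

This quadratic in $z^{-1/k}$ is nonnegative if $\alpha^2\le4(k-1)\Gamma(1-1/k)^2/\Gamma(1-2/k)$. By the product formula for the gamma function,

$$\frac{\Gamma(1-1/k)^2}{\Gamma(1-2/k)}=\prod_{n\ge1}\Big\{1-\frac1{(nk-1)^2}\Big\}\ge1-\frac{\pi^2}{6(k-1)^2}\ge\frac{k-2}{k-1}.$$

So $k=\lceil\alpha^2/4\rceil+2$ suffices when $\alpha<0$.

*Upper bound in (d).* We use the Hankel form of Laplace inversion. Let $\mathcal H$ be the contour that comes in along the ray $\arg\zeta=-3\pi/4$, follows the unit circle counterclockwise, and leaves along $\arg\zeta=3\pi/4$. Suppose that $F$ is holomorphic off $(-\infty,0]$ and that $|F(u)|\le C|u|^{-\eta}$ there, for some $0<\eta\le1$. Then $F$ is the Laplace transform of the continuous function $z\mapsto(2\pi iz)^{-1}\int_{\mathcal H}e^\zeta F(\zeta/z)\,d\zeta$.

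Fix $\kappa>1$ and put $k=\lceil\kappa a\rceil$. For large $a$, the function $\tanh\{(y-a)/2\}$ is bounded in the sector $|\arg y|\le\pi/k$, uniformly in $a$. Indeed, its modulus is at most $\coth(1/2)$ when $|\mathrm{Re}\,y-a|\ge1$. Elsewhere in the sector $|\mathrm{Im}\,y|\le(a+1)\tan(\pi/k)\to\pi/\kappa<\pi$, so $y-a$ stays in a compact set free of poles.

It follows that (9) is the Laplace transform of $k-1+bI(a,b)$, where $b=z^{-1/k}$ and

$$I(a,b)=\frac1{2\pi i}\int_{\mathcal H}e^\zeta\,\zeta^{1/k-1}\tanh\Big(\frac{b\zeta^{1/k}-a}{2}\Big)d\zeta .$$

We claim that, for large $a$, we have $k-1+bI(a,b)\ge0$ for all $b>0$. If not, choose a sequence of counterexamples with $a\to\infty$ and $b-a\to\gamma\in[-\infty,\infty]$. Write

$$b\zeta^{1/k}-a=(b-a)\zeta^{1/k}+a(\zeta^{1/k}-1),$$

and note that the last term tends to $\kappa^{-1}\log\zeta$. By dominated convergence, $I\to\pm1$ if $\gamma=\pm\infty$. For finite $\gamma$,

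$$I\to-1+\frac{2}{2\pi i}\int_{\mathcal H}e^\zeta\,\frac{\zeta^{1/\kappa-1}}{\zeta^{1/\kappa}+e^{-\gamma}}\,d\zeta\ \ge\ -1 .$$

The inequality holds because the fraction in the integrand is completely monotone on $(0,\infty)$, so that its inverse Laplace transform is nonnegative.

If $\gamma=+\infty$, then $I$ is eventually positive. Otherwise $\limsup b/a\le1$, and so $\liminf(k-1+bI)/a\ge\kappa-1>0$. Either case is a contradiction. The order is thus at most $\lceil\kappa a\rceil$ for large $a$, and $\kappa>1$ was arbitrary. ∎

**Proof of Theorem 7.** An average of Weibull mixtures of shape $k$ is again such a mixture, so it suffices to consider one individual. If there is no pathway, the survival function is 1. Otherwise let $\lambda_1,\dots,\lambda_s$ be the rates, put $\varphi=\min_e\varphi_e$, and let $I_e$ be the set of at most $k$ coordinates on which $\varphi_e$ depends.

Introduce binary causes $X_{i,n}$ for $1\le i\le s$ and $1\le n\le m^2$. Declare the product $\prod_{i\in I_e}X_{i,n_i}$ sufficient whenever $\varphi_e\le1$ at the coordinates $n_i/(m\lambda_i)$, $i\in I_e$. This defines a monotonic response pattern of order at most $k$. Let $Q_m$ be its dose curve.

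Fix $y>0$ and assign the causes with probability $y/m$. Extend each sequence $X_{i,1},X_{i,2},\dots$ indefinitely by further independent trials, and let $N_i$ be the index of its first success. With probability at least $1-se^{-my}$, every $N_i$ is at most $m^2$. On that event, since each $\varphi_e$ is nondecreasing, the outcome occurs exactly when

$$\varphi\Big(\frac{N_1}{m\lambda_1},\dots,\frac{N_s}{m\lambda_s}\Big)\le1 .$$

The argument of $\varphi$ converges in distribution to $T/y$. By homogeneity, the set $\{\varphi=y\}$ meets each ray from the origin at most once, and so $pr\{\varphi(T)=y\}=0$. Continuity of $\varphi$ now gives

$$Q_m(y/m)\to pr\{\varphi(T/y)>1\}=pr(Y>y).$$

Survival functions are right-continuous, so Lemma 2 proves the first assertion.

For the converse, distribute $z$ according to $\nu$. Give an individual $\lfloor zm^k\rfloor$ disjoint pathways, each completed at the maximum of $k$ waiting times of rate $1/m$. Give the missing mass of $\nu$ the single pathway $\varphi_e\equiv0$. The survival function is

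$$\int\{1-(1-e^{-y/m})^k\}^{\lfloor zm^k\rfloor}\,\nu(dz),$$

which tends to $\int e^{-zy^k}\nu(dz)$ by dominated convergence. ∎
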